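# Exact limits of adversarially trained linear classifiers on Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training replaces each input by its worst perturbation within a budget $\epsilon$. When an $\ell_\infty$ budget exceeds every coordinate of the class mean $\mu$ of a Gaussian problem, the robust objective is minimized by the zero classifier. Hayes (2020) observed that the iterates of gradient descent can still be accurate, and argued that they reach the Bayes error under any budget. We determine how accurate the iterates can be kept. In high dimension, the smallest test error that a descent method can sustain is

$$
(\text{Bayes error})^{\Gamma+o(1)},\qquad \Gamma=\frac12+\frac{\|\mu\|_3^3}{2\epsilon\|\mu\|_2^2}<1 .
$$

The lower bound covers all non-summable step sizes, momentum, decoupled weight decay and all batch sizes, for the linear, hinge and cross-entropy losses. A method that does not know $\mu$ matches it. An unbounded adversary therefore costs exactly half of the error exponent. When the features are equally informative, weight decay alone keeps the other half.

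## 1 Introduction & background

Let $\ell$ be a loss on the margin $yf_\theta(x)$. Standard training minimizes $\mathbb E\,\ell(yf_\theta(x))$. Adversarial training (Madry et al., 2018) minimizes

$$
\mathbb E\max_{\|x'-x\|_\infty\le\epsilon}\ell(yf_\theta(x')).
$$

Hayes (2020) studied budgets large enough to carry each class past the other. For a linear classifier on Gaussian data, he showed that each parameter oscillates around zero and has the correct sign more often than not. In one dimension, the correct sign gives the Bayes classifier. In high dimension, he argued that correct signs make the error tend to zero, as the Bayes error does.

This leaves open how the two errors compare, and whether a better optimizer could keep the iterates near the Bayes classifier. We answer both questions in the following setting, where $\|\cdot\|$ is the Euclidean norm.

**Data model.** The label $y$ is uniform on $\{\pm1\}$, and $z=yx\sim\mathcal N(\mu,\sigma^2I)$ independently of $y$. The signs of the $\mu_j$ are arbitrary and unknown. Put $r=\mu/\epsilon$. We fix $\epsilon,\sigma>0$ and $\tau\in(0,1/2]$, and assume

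$$
\|r\|_\infty\le1-\tau,\qquad \|r\|\ge\tau\sqrt d. \tag{1}
$$

We call $\mu$ *flat* if all $|r_j|$ equal one number $\bar r$, as in Hayes's Gaussian experiments.

**Hypothesis model.** The classifier $\operatorname{sign}\langle\theta,x\rangle$ has error $\Phi(-\langle\theta,\mu\rangle/(\sigma\|\theta\|))$. The *fraction of the signal* that it keeps is

$$
\kappa(\theta)=\frac{\langle\theta,\mu\rangle^2}{\|\theta\|^2\|\mu\|^2}\ \text{ if }\langle\theta,\mu\rangle>0,\qquad \kappa(\theta)=0\ \text{ otherwise}.
$$

The Bayes classifier has $\kappa=1$. Since $\log\Phi(-t)\sim-t^2/2$, the error of $\theta$ is $(\text{Bayes error})^{\kappa(\theta)+o(1)}$ as $d\to\infty$.

**Training model.** Let $h=-\ell'$. We assume that $0\le h\le1$, that $h(t)\ge h_0>0$ for $t<0$, and that $h(t)\to1$ as $t\to-\infty$. The linear and hinge losses have $h_0=1$, and cross-entropy has $h_0=1/2$.

Step $k$ draws a fresh batch of size $B_k\ge1$ and computes the negative adversarial gradient

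$$
g^k=\frac1{B_k}\sum_{z\in\text{batch }k}h\big(\langle\theta^k,z\rangle-\epsilon\|\theta^k\|_1\big)\,(z-\epsilon s^k),\qquad s^k=\operatorname{sign}\theta^k .
$$

We set $\operatorname{sign}0=-1$. The lower bounds hold for any value in $[-1,1]$.

A *descent method* starts from any $\theta^0$ independent of the batches and sets

$$
\theta^k=\alpha_k\theta^0+\sum_{i<k}w_{k,i}\,g^i,\qquad w_{k,i}\ge0. \tag{2}
$$

The coefficients and batch sizes are deterministic and may depend on $\mu$. We require only that training does not stall. With $W_k=\sum_iw_{k,i}$, this means that $W_k>0$ for large $k$, that $\alpha_k/W_k\to0$, and that $w_{k,i}/W_k\to0$ for each fixed $i$.

This class contains SGD with momentum $\chi\in[0,1)$ and decoupled weight decay,

$$
\theta^{k+1}=\beta_k\theta^k+\eta_k\sum_{i\le k}\chi^{k-i}g^i,\qquad \beta_k\in(0,1],\quad \eta_k\ge0,\quad \sum_k\eta_k=\infty .
$$

To check this, divide $\theta^k$ by $\beta_0\cdots\beta_{k-1}$ and put $\tilde\eta_l=\eta_l/(\beta_0\cdots\beta_l)\ge\eta_l$. The coefficients become $\alpha_k=1$ and $w_{k,i}=\sum_{l=i}^{k-1}\tilde\eta_l\chi^{l-i}$. Both are negligible beside $W_k\ge\sum_{l<k}\tilde\eta_l\to\infty$.

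**Contributions.** As in Hayes's analysis, the stopping time is not chosen by the method. We call a level $\kappa_0$ *sustainable* if there are descent methods with $\liminf_kP(\kappa(\theta^k)\ge\kappa_0)\to1$ as $d\to\infty$. Our main result is that, for every $\gamma>0$ and every loss above,

$$
\Gamma-\gamma\ \text{ is sustainable, and }\ \Gamma+\gamma\ \text{ is not}
$$

(Propositions 6 and 3). As the budget grows, $\Gamma\to1/2$. The best sustainable classifier is then $45^\circ$ from the Bayes direction, and its error is, on the logarithmic scale, the square root of the Bayes error.

For flat $\mu$, we show that constant weight decay approaches $1/2$, and that with the linear loss a sliding window of gradients approaches $\Gamma$. Appendix A treats one dimension. There the best probability of holding the Bayes classifier tends to $2/3$ as $\epsilon\to\infty$, whereas the frequency for gradient descent tends to $1/2$.

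## 2 Further background

Much of the theory for this data model concerns optimal classifiers or minimizers of the robust objective (Schmidt et al., 2018; Dobriban et al., 2020; Javanmard and Soltanolkotabi, 2020). Tsipras et al. (2019) showed that the robust minimizer gives no weight to features whose mean is below the budget. Under (1) the population minimizer is zero, so it says nothing about the direction of the iterates. Charles et al. (2019) and Feng and Paudice (2026) analyze trajectories on robustly separable data. Sabelli (2026) derives high-dimensional dynamics for $\ell_2$ adversarial training.

After Hayes (2020), the closest work is that of Balcan et al. (2023). They prove that best-response adversarial training reverses the weights of non-robust features at each round and can fail to converge. They also observe high standard accuracy in experiments. We know of no earlier bound on the accuracy of these oscillating iterates that holds across optimizers.

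Several ingredients have precedents. The gradients along a bounded subgradient trajectory average to zero, which Bolte et al. (2020) call global oscillation compensation. With the linear loss, a coordinate of constant-step SGD is a switching random walk, whose stationary law is known (Borovkov, 1981; Vysotsky, 2024). Without noise it is a sigma-delta modulator (Gray, 1987). The period-two orbit in Proposition 7 is the one that integrator leak creates in such modulators (Feely and Chua, 1991). Definition (2) adapts the span condition of optimization lower bounds (Nesterov, 2004), and Proposition 6 uses threshold logic (McCulloch and Pitts, 1943).

We repeatedly use Hoeffding's inequality. An average of $d$ independent variables, each confined to an interval of length one, exceeds its mean by $t$ with probability at most $e^{-2dt^2}$.

## 3 A linear classifier keeps only the signal on its correctly signed coordinates

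In this section and the next, we reflect coordinates so that $\mu\ge0$.

**Proposition 1.** *If $u\ge0$, $\theta\ne0$ and $\langle u,\theta\rangle\ge c\|\theta\|$ with $c\ge0$, then $\sum_{j:\theta_j>0}u_j^2\ge c^2$.*

*Proof.* Drop the terms of $\langle u,\theta\rangle$ with $\theta_j\le0$ and apply Cauchy–Schwarz. ∎

This suggests the value of $\Gamma$. Hayes's recursion

$$
\theta_j^{k+1}=\theta_j^k+\eta(\mu_j-\epsilon s_j^k) \tag{3}
$$

stays bounded, so the time average of $s^k_j$ tends to $r_j$. Coordinate $j$ therefore has the correct sign with frequency $\rho_j=(1+r_j)/2$, and

$$
\sum_j\rho_jr_j^2=\Gamma\|r\|^2. \tag{4}
$$

By Proposition 1 with $u=r$, the long-run average of $\kappa$ along (3) is at most $\Gamma$.

For general descent methods, the frequency of correct signs can exceed $\rho_j$ (Appendix A), so the lower bound needs a different argument. Attaining $\Gamma$ is also delicate. It calls for correct weights proportional to $\mu_j$ and incorrect weights close to zero, at every step.

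## 4 No descent method sustains more than a fraction $\Gamma$ of the signal

Put $\nu=\sigma/(\epsilon\sqrt d)$ and $\rho_{\max}=\max_j\rho_j\le1$. For $v\in[0,1]^d$, let

$$
F_v(\theta)=\frac1d\sum_jv_j\big(\mathbf 1[\theta_j>0]-\rho_j\big)
$$

be the weighted surplus of correct signs. We first show that a lasting surplus drives $\langle v,\theta^k\rangle$ below zero.

**Proposition 2.** *Let $\delta>0$ and $q\ge0$. Let $C$ be a Borel set such that every $\theta\in C$ satisfies*

$$
F_v(\theta)\ge\delta,\qquad P_z\big(h(\langle\theta,z\rangle-\epsilon\|\theta\|_1)<h_0\big)\le q .
$$

*For any descent method, with $p=\limsup_kP(\theta^k\notin C)$,*

$$
\limsup_kP\big(\langle v,\theta^k\rangle>0\big)\le\Big(1+\frac{\rho_{\max}}{h_0\delta}\Big)p+q+\frac{\nu}{2h_0\delta}.
$$

*Proof.* Take a sample $z$ in batch $i$, and write $h$ for its slope. The variable $\zeta=\langle v,z-\mu\rangle/(\epsilon d)$ is a centered Gaussian with variance at most $\nu^2$. Since $s^i_j\ge2\cdot\mathbf 1[\theta^i_j>0]-1$,

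$$
\frac{\langle v,h(z-\epsilon s^i)\rangle}{\epsilon d}\le-2hF_v(\theta^i)+h\zeta. \tag{5}
$$

We always have $F_v\ge-\rho_{\max}$, and $F_v\ge\delta$ on $C$. So the right side of (5) is at most $-2h_0\delta+X$, where

$$
X=2(\rho_{\max}+h_0\delta)\,\mathbf 1[\theta^i\notin C]+2h_0\delta\,\mathbf 1[\theta^i\in C,\ h<h_0]+|\zeta|\ \ge0 .
$$

Let $X_i$ be the average of $X$ over batch $i$. The batch is independent of $\theta^i$, so

$$
\mathbb EX_i\le2(\rho_{\max}+h_0\delta)P(\theta^i\notin C)+2h_0\delta q+\nu .
$$

Put $\bar X_k=\sum_iw_{k,i}X_i/W_k$ and $R_k=\alpha_k\langle v,\theta^0\rangle/(\epsilon dW_k)$. By (2),

$$
\frac{\langle v,\theta^k\rangle}{\epsilon dW_k}\le R_k-2h_0\delta+\bar X_k .
$$

Because training does not stall, $R_k\to0$ almost surely and $\limsup_k\mathbb E\bar X_k\le\limsup_i\mathbb EX_i$. For $0<t<2h_0\delta$, Markov's inequality gives

$$
P(\langle v,\theta^k\rangle>0)\le P(R_k>t)+\frac{\mathbb E\bar X_k}{2h_0\delta-t}.
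$$

Let $k\to\infty$, and then $t\to0$. ∎

For flat $\mu$, one application with $v=\mathbf 1$ suffices, since an accurate classifier has $\langle\mathbf 1,\theta\rangle>0$. In general, Proposition 1 supplies the weights $v_j=r_j^2$, and an accurate classifier may have $\langle v,\theta\rangle\le0$. But such a classifier correlates at least as well with $r-v$ as with $r$. We can then repeat the argument with this smaller vector, until too little of $r$ is left.

**Proposition 3.** *Let $\gamma\in(0,1)$, $\delta=\gamma\tau^2$, $T=\lceil\sqrt{2/\delta}\,\rceil$ and $A=2+1/(h_0\delta)$. Every descent method satisfies*

$$
\limsup_kP\big(\kappa(\theta^k)<\Gamma+\gamma\big)\ge A^{-T}-e_d,\qquad e_d=\Phi\Big(-\frac{\tau^2}{\sqrt2\,\nu}\Big)+\frac{\nu}{2h_0\delta}.
$$

*Since $A^{-T}$ does not depend on $d$ and $e_d\to0$, the level $\Gamma+\gamma$ is not sustainable.*

*Proof.* Define

$$
u^0=r,\qquad v^t_j=(u^t_j)^2,\qquad u^{t+1}=u^t-v^t .
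$$

Then $0\le u^t\le r$. On nonzero coordinates $1/u_j^{t+1}\ge1/u_j^t+1$, so $u_j^t\le1/(t+1)$. Let

$$
C_t=\big\{\theta\neq0:\langle u^t,\theta\rangle\ge\sqrt{\Gamma+\gamma}\,\|r\|\,\|\theta\|\big\},\qquad p_t=\limsup_kP(\theta^k\notin C_t).
$$

The set $C_0$ is $\{\kappa\ge\Gamma+\gamma\}$, so we must bound $p_0$ from below.

Let $\theta\in C_t$. By Proposition 1, (4), (1) and $v^t_j\le r_j^2$,

$$
\sum_{j:\theta_j>0}v_j^t\ge(\Gamma+\gamma)\|r\|^2\ge\sum_j\rho_jv_j^t+\delta d .
$$

Thus $F_{v^t}\ge\delta$ on $C_t$. On the other hand, $F_{v^T}\le(T+1)^{-2}<\delta/2$ everywhere. Hence $C_T$ is empty and $p_T=1$.

Next, (1) gives, for every $\theta$,

$$
\langle\theta,z\rangle-\epsilon\|\theta\|_1\le\langle\theta,z-\mu\rangle-\tau\epsilon\|\theta\|_1. \tag{6}
$$

On $C_t$ we have $\|\theta\|_1\ge\langle u^t,\theta\rangle\ge\tau\sqrt{d/2}\,\|\theta\|$. So the margin in (6) is nonnegative with probability at most $q=\Phi(-\tau^2/(\sqrt2\nu))$, and Proposition 2 applies to $C_t$ and $v^t$.

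If $\theta\in C_t$ and $\langle v^t,\theta\rangle\le0$, then $\theta\in C_{t+1}$. Therefore

$$
p_{t+1}\le p_t+\limsup_kP(\langle v^t,\theta^k\rangle>0)\le Ap_t+e_d .
$$

Since $A\ge2$, iterating gives $1=p_T\le A^T(p_0+e_d)$. ∎

The proof has two further consequences.

*Exact gradients.* Suppose that $g^k=\mu-\epsilon s^k$, as in (3), and fix $\theta^0$. The term $e_d$ disappears and every probability is zero or one. Hence $\liminf_k\kappa(\theta^k)\le\Gamma$ in every dimension, whenever $0<\|\mu\|_\infty<\epsilon$. The run is deterministic, so the coefficients may even be chosen adaptively. For example, if the Bayes error is $1\%$ and $\epsilon$ is large, the test error returns infinitely often to about $5\%$ or more.

*Random stopping times.* For SGD with constant step size, momentum and weight decay, $w_{k,i}$ is a function of $k-i$ that is either summable or tends to a positive limit. Averaging against such weights does not increase the upper Cesàro limit of a bounded sequence. So Propositions 2 and 3 also hold with upper Cesàro limits, which covers a uniformly random stopping time.

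For the linear loss, the failure probability in Proposition 3 can be raised to nearly one.

**Proposition 4.** *Suppose that the loss is linear and that $\theta^0$ has independent coordinates. With $\gamma,\delta,T$ as above, every descent method satisfies*

$$
\liminf_kP\big(\kappa(\theta^k)\ge\Gamma+\gamma\big)\le(2T+1)\exp\Big(-\frac{\delta^2d}{8}\min\{1,\epsilon^2/\sigma^2\}\Big).
$$

*Proof.* Since $h=1$, the $d$ coordinate processes are independent. Let $t^*$ be the least $t$ such that $\mathbb EF_{v^t}(\theta^k)\le\delta/2$ for infinitely many $k$. Then $t^*\le T$.

Fix $t<t^*$ and put $\bar F_k=\sum_iw_{k,i}F_{v^t}(\theta^i)/W_k$. By (5),

$$
\frac{\langle v^t,\theta^k\rangle}{\epsilon dW_k}\le R_k-2\bar F_k+Z_k,
$$

where $Z_k$ is a centered Gaussian with variance at most $\nu^2$. The variable $\bar F_k$ is an average of $d$ independent terms, each confined to an interval of length one, and $\liminf_k\mathbb E\bar F_k\ge\delta/2$. The right side is negative unless $\bar F_k\le\delta/4$ or $R_k+Z_k>\delta/2$. Hence

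$$
\limsup_kP(\langle v^t,\theta^k\rangle>0)\le e^{-\delta^2d/8}+e^{-\delta^2/(8\nu^2)} .
$$

Suppose that $\theta^k\in C_0$ and $\langle v^t,\theta^k\rangle\le0$ for all $t<t^*$. Then $\theta^k\in C_{t^*}$, so $F_{v^{t^*}}(\theta^k)\ge\delta$. Along the subsequence that defines $t^*$, this has probability at most $e^{-\delta^2d/2}$. A union bound finishes the proof. ∎

## 5 A descent method can sustain any smaller fraction

We begin with an example of the oscillation that is needed.

**Example 1.** Take $\mu_j=1$ and $\epsilon=3/2$, so that $\Gamma=5/6$. With $\eta=1/2$, Hayes exhibits the cycle $0^+,-\frac14,1,\frac34,\frac12,\frac14$ of (3). If the coordinates are distributed evenly over its six phases, five sixths of them have the correct sign. Their sizes are unequal, however, and $\kappa=27/62\approx0.44$.

Now use exact gradients in

$$
\theta^k=g^{k-1}+g^{k-2}+g^{k-3}+g^{k-4}+0.79\,g^{k-5}.
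$$

A gradient coordinate is $-1/2$ after a positive weight and $5/2$ after a negative one. So $0.605,\,0.605,\,0.605,\,0.605,\,-0.025$ is a cycle. With evenly distributed phases, each iterate is nearly the Bayes classifier with one fifth of its features deleted, and $\kappa\approx0.78$.

To treat all losses together, call $\theta$ *$a$-spread* if $\|\theta\|_\infty\le3$ and $\|\theta\|_1\ge ad$.

**Proposition 5.** *For all $a,\xi>0$ there is a constant $B$ with the following property. If $B_k=\lceil B\log(d(k+2))\rceil$ and $d$ is large, then with probability at least $1-1/d$,*

$$
\|g^k/\epsilon-(r-s^k)\|_\infty\le\xi\quad\text{for every $k$ at which $\theta^k$ is $a$-spread}. \tag{7}
$$

*Proof.* Condition on the past, and let $\theta^k$ be $a$-spread. By (6), the margin is at most $-\tau\epsilon ad$ plus a centered Gaussian with variance at most $9\sigma^2d$. So $\mathbb E(1-h)^2\to0$ as $d\to\infty$, uniformly over such $\theta^k$.

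Let $Y_j=z_j/\epsilon-s_j^k$, so that $|Y_j|\le2+|z_j-\mu_j|/\epsilon$. By Cauchy–Schwarz, $|\mathbb E[hY_j]-(r_j-s_j^k)|\le\xi/2$ for large $d$. The variable $hY_j$ is sub-Gaussian with a constant depending only on $\sigma/\epsilon$. Its batch average therefore deviates from its mean by more than $\xi/2$ with probability at most $2e^{-c\xi^2B_k}$, for some $c=c(\sigma/\epsilon)>0$. For large $B$ this is at most $2(d(k+2))^{-3}$. Sum over $j$ and $k$. ∎

For general $\mu$, each coordinate needs its own amplitude and its own frequency of correct signs, although all coordinates share the coefficients in (2). The next construction stores this information in the pattern of the oscillation.

**Proposition 6.** *For every $\gamma>0$ there are a descent method and a time $k_0$ such that*

$$
P\big(\kappa(\theta^k)\ge\Gamma-\gamma\text{ for all }k\ge k_0\big)\to1\quad\text{as }d\to\infty,
$$

*uniformly over all $\mu$ satisfying (1). The coefficients and $k_0$ depend only on $\gamma,\tau,\epsilon$. The batch sizes are as in Proposition 5.*

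*Proof.* Fix a large integer $n$ and put $\lambda=\tau/(6n)$. Choose an integer $N$ with

$$
\Delta:=\frac{1-\tau/2}{N}\le\frac{\lambda}{4n}.
$$

Let $G=\{i\Delta:|i|\le N\}$, $\xi=\Delta/8$ and $a=\Delta/20$. Draw $\theta^0$ uniformly from $(0,1)^d$, so that $s^0=\mathbf 1$.

For a deterministic vector $c$ we have $\mathbb E|\theta_j^0-c_j|\ge1/4$. Hence

$$
\|\theta^0-c\|_1\ge d/5 \tag{8}
$$

with probability at least $1-e^{-d/200}$. We use (8) for a number of vectors that does not depend on $d$, and work on the event that these instances and (7) hold. Taking $c=0$ shows that $\theta^0$ is $a$-spread. Each later iterate will be $a$-spread too, so (7) applies throughout. Steps 1–4 form a finite preparation.

*Step 1: the available moves.* After $\theta^0$, and after each iterate constructed in Steps 2–4, we insert the iterate $g/\epsilon$, where $g$ is the gradient just computed. If the preceding iterate has signs $s$, the inserted one is within $\xi$ of $r-s$ in each coordinate. So it has signs $-s$ and is $a$-spread.

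Now let $x=\sum_ic_is^i$ be a combination of earlier sign vectors, with deterministic coefficients satisfying $\sum_i|c_i|\le1$. Then $x$ is a convex combination of these vectors and their negatives. The same convex combination of the corresponding $g/\epsilon$ lets us form the iterate

$$
r-x+\alpha\theta^0+e,\qquad\|e\|_\infty\le\xi, \tag{9}
$$

for any chosen $\alpha$.

*Step 2: rounding the mean.* For $-N<i\le N$, put $t_i=(i-\frac12)\Delta$ and use (9) with $x=t_i\mathbf 1$ and $\alpha=\Delta$. By (8), the iterate has $\ell_1$ norm at least $(\Delta/5-\xi)d$, so it is $a$-spread. Its $j$th sign is positive if $t_i<r_j-\xi$, and negative if $t_i>r_j+\Delta+\xi$.

Let $\hat r$ be $\Delta/2$ times the sum of these $2N$ sign vectors. Then $\hat r\in G^d$ and $\|\hat r-r\|_\infty\le2\Delta$. The coefficients defining $\hat r$ sum to $1-\tau/2$. So if $x'=\sum_ic_is^i$ with $\sum_i|c_i|\le\tau/2$, we may take $x=\hat r-x'$ in (9) and obtain

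$$
x'+\alpha\theta^0+e',\qquad\|e'\|_\infty\le3\Delta. \tag{10}
$$

*Step 3: assigning phases.* For $l=1,\dots,n-1$, use (10) to form $\frac\tau2(\theta^0-\frac ln\mathbf 1)+e'$. These iterates are $a$-spread by (8). Let $L_j\in\{0,\dots,n-1\}$ be the number of them that are positive at coordinate $j$. Since $6\Delta/\tau<1/n$, we have $|L_j/n-\theta_j^0|\le2/n$.

*Step 4: writing the patterns.* Consider arrays of signs with rows $t\in G$ and columns $l\in\{0,\dots,n-1\}$. For $\varphi\in[0,1)$, define

$$
\omega^\varphi_{t,l}=+1\iff(\varphi+l/n)\bmod1<\frac{1+t}2 .
$$

Let $\Omega$ be the finite set of arrays that agree with some $\omega^\varphi$ outside a single column. For $\omega\in\Omega$, define the sign vector $S(\omega)$ by $S(\omega)_j=\omega_{\hat r_j,L_j}$.

The value $S(\omega)_j$ is a Boolean function of the signs produced at coordinate $j$ in Steps 2 and 3. This function does not depend on $j$, $d$ or $\mu$. Given earlier sign vectors $s$ and $s'$, apply (10) with $x'=\frac\tau6(\mathbf 1-s-s')$ and $\alpha=0$. The result is $a$-spread, and its sign vector is the coordinatewise NAND of $s$ and $s'$. NAND gates generate all Boolean functions. So a fixed finite sequence of moves produces, for every $\omega\in\Omega$, an $a$-spread iterate with signs $S(\omega)$. Call these iterates round zero.

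*Step 5: maintaining the patterns.* Define

$$
\psi_{t,l}(\omega)=\lambda\big(t+(|t|+1/n)\,\omega_{t,l}\big).
$$

This number has sign $\omega_{t,l}$, and $4\Delta\le\lambda/n\le|\psi_{t,l}(\omega)|\le\tau/(2n)$.

Given $\omega$, define a probability distribution $K(\omega,\cdot)$ on $\Omega$ as follows. Start from $\omega^\varphi$ with $\varphi$ uniform. Choose a column $l$ uniformly and independently. Redraw its entries as signs with means $t-n\psi_{t,l}(\omega)\in[-1,1]$. Then

$$
\sum_{\omega'}K(\omega,\omega')\,\omega'_{t,l}=\Big(1-\frac1n\Big)t+\frac1n\big(t-n\psi_{t,l}(\omega)\big)=t-\psi_{t,l}(\omega). \tag{11}
$$

Each later round has one iterate for each $\omega\in\Omega$, namely

$$
\theta(\omega)=\frac1\epsilon\sum_{\omega'}K(\omega,\omega')\,g(\omega'),
$$

where $g(\omega')$ is the gradient at the iterate indexed by $\omega'$ in the previous round. The weights are deterministic and nonnegative, and each gradient is used only finitely often. So this is a descent method.

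Suppose that the previous round is $a$-spread with signs $S(\omega')$. By (7) and (11),

$$
|\theta(\omega)_j-\psi_{\hat r_j,L_j}(\omega)|\le|r_j-\hat r_j|+\xi\le3\Delta. \tag{12}
$$

Hence $\theta(\omega)$ has signs $S(\omega)$, and its entries have modulus between $\Delta$ and $1$. It is therefore $a$-spread. By induction, (12) holds in every round after round zero.

*Step 6: the signal kept.* Fix $\omega$, which agrees with some $\omega^\varphi$ outside a column $l^*$, and write $S=S(\omega)$. By (12),

$$
\theta(\omega)_j/\lambda=r_j+|r_j|S_j+O(1/n).
$$

Let $S_j^*=+1$ if $(\varphi+\theta_j^0)\bmod1<(1+r_j)/2$, and $S_j^*=-1$ otherwise. These signs are independent, with means $r_j$.

We have $S_j=S_j^*$ unless $\theta_j^0$ lies within $3/n$, modulo one, of $l^*/n$, $-\varphi$ or $(1+r_j)/2-\varphi$. These exceptional events are independent over $j$, and each has probability at most $18/n$. Apply Hoeffding's inequality and a union bound over $\Omega$. With probability tending to one, every $\omega$ satisfies

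$$
\frac1d\sum_jr_j|r_j|S_j=\frac{\|r\|_3^3}d+O(1/n).
$$

Put $M=(\|r\|^2+\|r\|_3^3)/d\ge\tau^2$. In every round after round zero,

$$
\frac{\langle r,\theta(\omega)\rangle}{\lambda d}=M+O(1/n),\qquad\frac{\|\theta(\omega)\|^2}{\lambda^2d}=2M+O(1/n).
$$

Therefore $\kappa(\theta(\omega))=Md/(2\|r\|^2)+O_\tau(1/n)=\Gamma+O_\tau(1/n)$. Choose $n$ large in terms of $\gamma$ and $\tau$. ∎

## 6 Constant hyperparameters suffice for equally informative features

Proposition 6 shows that the lower bound is exact, but its rounds are too long to be practical. For flat $\mu$, where $\Gamma=(1+\bar r)/2$, two simple methods are available. Both are tuned to $\bar r$, and neither knows the signs of $\mu$.

The first adds weight decay to Hayes's algorithm. It comes within $\bar r/2$ of the optimum, so it is optimal in the limit of large budgets.

**Proposition 7.** *Let $\mu$ be flat and $\gamma>0$. There are $\beta\in(0,1)$, $\eta>0$ and $k_0$, independent of $d$, with the following property. Run $\theta^{k+1}=\beta\theta^k+\eta g^k$ from a uniform point of $[-1,1]^d$, with batch sizes as in Proposition 5. With probability tending to one, $\kappa(\theta^k)\ge\frac12-\gamma$ for all $k\ge k_0$.*

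*Proof.* Choose $b\in(\bar r,1)$ with $\bar r^2/(\bar r^2+b^2)>\frac12-\frac\gamma2$. Set

$$
\beta=\frac{1-b}{1+b},\qquad\eta=\frac{1+\beta}\epsilon,
$$

so that $1+\beta=(1-\beta)/b$. Take $0<\xi<b-\bar r$ and $a=\min\{\frac13,(1-\beta)(1-(\bar r+\xi)/b)\}$. With probability tending to one, (7) holds, $\theta^0$ is $a$-spread, and $|\langle r,s^0\rangle|\le d^{2/3}$.

Put $u^k=\theta^k-(-1)^ks^0$. We show by induction that $\|u^k\|_\infty<1$ and that $\theta^k$ is $a$-spread. Both hold at $k=0$. If they hold at $k$, then $s^k=(-1)^ks^0$, and (7) gives

$$
u^{k+1}=\beta u^k+(1-\beta)\frac{r+e^k}{b},\qquad\|e^k\|_\infty\le\xi .
$$

Thus $\|u^{k+1}\|_\infty\le1-a$, which gives both claims at $k+1$.

The same recursion shows that

$$
\|\theta^k-r/b-(-1)^ks^0\|_\infty\le2\beta^k+\xi/b .
$$

Both vectors $r/b\pm s^0$ have norm at least $(1-o(1))\sqrt d$, and both have $\kappa=\bar r^2/(\bar r^2+b^2)+o(1)$. Take $\xi$ small and $k_0$ large. ∎

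The second method is the sliding window of Example 1:

$$
\theta^k=g^{k-1}+\dots+g^{k-n+1}+(1-b)\,g^{k-n}\qquad(k\ge1). \tag{13}
$$

We use the linear loss, a constant batch size $B$, a standard Gaussian $\theta^0$, and $g^i=0$ for $i<0$. After reflecting so that $\mu>0$, the coordinates are independent and identically distributed. Write $\rho=(1+\bar r)/2$.

**Proposition 8.** *Suppose that $\rho(n-b)=m-c$, where $1\le m<n$ are integers and $0<c<b\le1$. Fix a coordinate $j$ of (13), and let $I_k=\mathbf 1[\theta_j^k>0]$. Then both*

$$
\limsup_k\Big|P(I_k=1)-\frac mn\Big|\qquad\text{and}\qquad\limsup_k\mathbb E\Big(\frac{\theta_j^k}{2\epsilon}-(bI_k-c)\Big)^2
$$

*tend to zero as $B\to\infty$.*

*Proof.* We have $g_j^i=2\epsilon(\rho-I_i+e_i)$, with independent $e_i\sim\mathcal N(0,\sigma^2/(4\epsilon^2B))$. For $k\ge n$, put

$$
J_k=I_{k-1}+\dots+I_{k-n},\qquad E_k=e_{k-1}+\dots+e_{k-n+1}+(1-b)e_{k-n}.
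$$

Then

$$
\frac{\theta_j^k}{2\epsilon}=m-J_k+bI_{k-n}-c+E_k. \tag{14}
$$

Call step $i$ *quiet* if $|E_i|<\min\{c,b-c\}$. At a quiet step, (14) gives $I_i=0$ if $J_i>m$, $I_i=1$ if $J_i<m$, and $I_i=I_{i-n}$ if $J_i=m$. Also $J_{i+1}=J_i+I_i-I_{i-n}$. So during quiet steps, $J$ moves monotonically toward $m$, by at most one at a time, and stays there once it arrives.

Let $k\ge2n$, and suppose that steps $k-n,\dots,k$ are quiet. If $J_k>m$, then $J_i>m$ at all these steps. This forces $I_{k-n}=\dots=I_{k-1}=0$ and $J_k=0$, a contradiction. Similarly, $J_k<m$ would force $J_k=n$. Hence $J_k=m$ and $\theta_j^k/(2\epsilon)=bI_k-c+E_k$.

These steps are all quiet with probability tending to one as $B\to\infty$, uniformly in $k$. In all cases, $|\theta_j^k/(2\epsilon)-(bI_k-c)|\le n+1+|E_k|$. This proves the second claim, and shows that $\sup_{k\ge2n}|\mathbb EJ_k-m|\to0$.

For the first claim, it remains to show that $\mathbb EI_{k+1}-\mathbb EI_k\to0$ for fixed $B$. Start a second copy of the process at time $-1$, and use the same $e_i$ in both copies for $i\ge0$. If $E_i>n+1$ at $n$ consecutive steps $i\ge n$, then both copies have $I_i=1$ at those steps. By (14), they agree from then on. Such a run occurs almost surely, because disjoint blocks of $2n$ noise variables give independent trials with a fixed positive chance. So the laws of $I_k$ and $I_{k+1}$ approach each other. ∎

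**Proposition 9.** *Let $\mu$ be flat and $\gamma>0$. There are $n,b,B$, independent of $d$, for which (13) satisfies*

$$
\liminf_kP\big(\kappa(\theta^k)\ge\Gamma-\gamma\big)\ge1-O(1/d).
$$

*Proof.* Since $1/\rho\in(1,2)$, there are arbitrarily large integers $m$ with $m/\rho\notin\mathbb Z$. Put $n=\lceil m/\rho\rceil$, so that $m/n>\rho-1/n$. Put $b=n-(m-c)/\rho$. As $c\downarrow0$, $b$ tends to a point of $(0,1)$, so Proposition 8 applies for small $c$.

Let $Y=bI-c$ with $I\sim\operatorname{Bernoulli}(m/n)$. For small $c$, we have $\mathbb EY>0$, and $(\mathbb EY)^2/\mathbb EY^2$ is close to $m/n$. Choose $m$ large, then $c$ small, then $B$ large. By Proposition 8, for all large $k$ the mean $\mathbb E\theta_j^k$ is bounded below by a positive constant, and

$$
\frac{(\mathbb E\theta_j^k)^2}{\mathbb E(\theta_j^k)^2}\ge\rho-\frac\gamma2=\Gamma-\frac\gamma2 .
$$

By (14), the fourth moments of $\theta_j^k$ are bounded uniformly in $k$. Apply Chebyshev's inequality to $\frac1d\sum_j\theta_j^k$ and $\frac1d\sum_j(\theta_j^k)^2$. ∎

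## 7 Numerical comparison

We evaluate the formulas at the budgets of Hayes's experiments, where $\mu_j=1$. No simulations were run.

As a baseline, recursion (3) rotates the interval $(\eta(1-\epsilon),\eta(1+\epsilon)]$ and preserves the uniform law on it. This law has mean $\eta$ and variance $\eta^2\epsilon^2/3$. Independent coordinates drawn from it give $\kappa\to3/(3+\epsilon^2)$ as $d\to\infty$.

| $\epsilon$ | $1.5$ | $2$ | $4$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
| Gradient descent, uniform phases | 0.571 | 0.429 | 0.158 | 0.029 | 0 |
| Weight decay (Proposition 7) | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Optimum $\Gamma$ | 0.833 | 0.75 | 0.625 | 0.55 | 0.5 |

At $d=100$ and $\sigma=1$, a classifier with $\kappa=0.029$ has error about $4\%$. With $\kappa=1/2$ the error is about $8\times10^{-13}$, and the Bayes error is about $8\times10^{-24}$. A test set of $10^5$ points cannot tell the last two apart, so perfect measured accuracy is consistent with our lower bound.

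## 8 Conclusion

Hayes's observation can be strengthened up to an exact limit. Under any budget above the class mean, a descent method can keep the test error exponentially small in the dimension at every late iterate. The best exponent is a fraction $\Gamma$ of the Bayes exponent, and $\Gamma$ decreases to one half as the budget grows.

The lower bound concerns the iterates on which training continues. It does not restrict post-processing, or a schedule designed for one known stopping time. Indeed, the linear-loss gradients at $\theta$ and $-\theta$ sum to $2\mu$ in expectation when $\theta$ has no zero entry, so the information about $\mu$ is still present. We leave open the optimum for coordinatewise adaptive methods such as Adam, and for problems in which some features exceed the budget.

## References

- M.-F. Balcan, R. Pukdee, P. Ravikumar and H. Zhang. Nash equilibria and pitfalls of adversarial training in adversarial robustness games. *AISTATS*, 2023.
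- J. Bolte, E. Pauwels and R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098, 2020.
- A. A. Borovkov. A limit distribution for an oscillating random walk. *Theory Probab. Appl.* 25, 1981.
- Z. Charles, S. Rajput, S. Wright and D. Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv:1905.09209, 2019.
- E. Dobriban, H. Hassani, D. Hong and A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.
- O. Feely and L. O. Chua. The effect of integrator leak in Σ-Δ modulation. *IEEE Trans. Circuits Syst.* 38, 1991.
- Y. Feng and A. Paudice. Adversarial training with large step sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.
- R. M. Gray. Oversampled sigma-delta modulation. *IEEE Trans. Commun.* 35, 1987.
- J. Hayes. Unique properties of adversarially trained linear classifiers on Gaussian data. arXiv:2006.03873, 2020.
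- A. Javanmard and M. Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213, 2020.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- W. S. McCulloch and W. Pitts. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophys.* 5, 1943.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- F. Sabelli. Homogenization of $\ell_2$-adversarial training in high-dimensions: exact dynamics under stochastic gradient descent. arXiv:2607.00207, 2026.
- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar and A. Madry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.
- D. Tsipras, S. Santurkar, L. Engstrom, A. Turner and A. Madry. Robustness may be at odds with accuracy. *ICLR*, 2019.
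- V. Vysotsky. Stationary switching random walks. arXiv:2403.04620, 2024.

## Appendix A: In one dimension, the Bayes classifier can be held two times out of three

Let $d=1$ and $0<\mu<\epsilon$, and use the linear loss. An iterate is the Bayes classifier exactly when it is positive. Along (3), this happens with frequency $\rho=(1+\mu/\epsilon)/2$, which tends to $1/2$ as $\epsilon\to\infty$. The optimal limit is $2/3$.

**Proposition 10.** *Every descent method satisfies*

$$
\liminf_kP(\theta^k>0)\le\frac{2\epsilon+\sigma}{3\epsilon-\mu}.
$$

*For every $\epsilon>\mu$, the method $\theta^k=g^{k-1}+g^{k-2}$ with batch size $B$ has $\liminf_kP(\theta^k>0)\to2/3$ as $B\to\infty$.*

*Proof.* Apply Proposition 2 with $v=1$, $C=(0,\infty)$, $\delta=1-\rho$, $h_0=1$ and $q=0$. Since $1-p=\liminf_kP(\theta^k>0)$, we obtain $1-p\le p/\delta+\nu/(2\delta)$. Rearranging, and using $\nu=\sigma/\epsilon$,

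$$
1-p\le\frac{1+\nu/2}{1+\delta}=\frac{2\epsilon+\sigma}{3\epsilon-\mu}.
$$

For the second claim, apply Proposition 8 with $n=3$, $m=2$, $b=1$ and $c=1-\mu/\epsilon$. ∎
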